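# Nonparametric inference of rounded stable Lévy processes: faster rates and a discontinuous minimax exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a deterministic $\beta$-Hölder volatility can be estimated from $n$ equally spaced observations of a Lévy integral. For every symmetric pure-jump driver whose Lévy tail is of order $x^{-\alpha}$ near zero, the pointwise minimax error is at least of order $n^{-\beta/(\alpha\beta+1)}$. We then construct a driver whose increments are within Kolmogorov distance $1/n$ of stable ones. For this driver, with $\alpha$ known, the bound is attained if $\beta>1$ and $\beta(1-\alpha)\le1$, while the minimax rate is the classical $n^{-\beta/(2\beta+1)}$ if $\beta<1$. The minimax exponent therefore jumps from $1/3$ to $1/(1+\alpha)$ as $\beta$ crosses one. For $1<\alpha<2$ and $\beta\ge3/2$, the index of this driver has minimax rate $n^{-(2\beta+1)/(2\alpha\beta+2)}$, which is faster than $n^{-1/2}$.

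*JEL classification:* C13, C14

*Keywords:* Lévy process; Local nondeterminism; Minimax rate; Phase transition; Spot volatility; Stable index

## 1. Introduction

Inference for heavy-tailed high-frequency data usually rests on a stable approximation. Over a short interval, a Lévy process whose small jumps have a power tail behaves like a stable process, so procedures designed for the stable model remain valid. One may then expect them to remain optimal in rate as well. We show that this can fail by a power of the sample size, even when the approximation is extremely accurate.

Consider the model

$$X_t=\int_0^t\sigma(s)\,dZ_s,\qquad 0\le t\le1, \tag{1}$$

observed at $t_i=i/n$, where $\sigma$ is a positive deterministic function. For a symmetric $\alpha$-stable $Z$, Zhao and Wu (2009) estimated $\alpha$ at rate $n^{-1/2}$ by comparing two time scales, and estimated $\sigma$ by a kernel median. They left open the treatment of more general Lévy drivers. In the stable model the log-increments form a regular regression, for which the optimal pointwise rate under smoothness $\beta$ is $n^{-\beta/(2\beta+1)}$.

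Later work has widened the model without changing these orders. Brouste and Masuda (2018) showed that $n^{-1/2}$ is optimal for the index of a stable process with unknown scale. Todorov (2015) and Clément and Gloter (2020) obtained this rate under stochastic volatility. Ivanenko et al. (2015) proved local asymptotic normality, with rate $n^{-1/2}$ for the scale, when the Lévy measure has a smooth locally stable density. Yan et al. (2026) developed spot volatility inference for stable-driven semimartingales. All of these papers assume that the leading part of the Lévy measure has a density.

Our first result needs no density. For every symmetric pure-jump driver with Lévy tail of order $x^{-\alpha}$, no estimator of $\sigma(t_0)$ converges uniformly faster than $n^{-\beta/(\alpha\beta+1)}$.

We then study the *rounded stable process*, whose Lévy tail is $\lfloor x^{-\alpha}\rfloor$ in place of $x^{-\alpha}$. Rounding does not change the limit law of the two time scales estimator, or the pointwise limit law of the kernel median. It does change the minimax rates:

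| Target | Assumptions | Minimax rate for the rounded driver |
|---|---|---|
| $\sigma(t_0)$ | $\alpha$ known, $\beta<1$ | $n^{-\beta/(2\beta+1)}$ |
| $\sigma(t_0)$ | $\alpha$ known, $\beta>1$, $\beta(1-\alpha)\le1$ | $n^{-\beta/(\alpha\beta+1)}$ |
| $\alpha$ | $\sigma$ unknown, $1<\alpha<2$, $\beta\ge3/2$ | $n^{-(2\beta+1)/(2\alpha\beta+2)}$ |

Just below Lipschitz smoothness, the discreteness of the jumps gives no gain in rate. Just above, it gives the largest gain that any driver covered by the lower bound can give. We know of no earlier example of such a discontinuity in volatility estimation.

Some ingredients have precedents. Aït-Sahalia and Jacod (2008) observed, for a stable process plus a Poisson process, that jumps of known size reveal their multiplier very precisely. Rates of the form $n^{-\beta/(a\beta+1)}$ occur in regression with irregular errors; see Jirak et al. (2014). In our setting the limiting error law is smooth, and one must first find out which of infinitely many jump sizes has occurred. This resembles the recovery of a function from its values modulo one (Fanuel and Tyagi, 2021), a problem for which Garban and Sepúlveda (2020) found a phase transition when the function is a Gaussian free field. Our lower bound for $\beta<1$ combines the second moment method (Ingster and Suslina, 2003), Berman's (1973) moment calculation for local times, and a bound on the number of divisors of an integer.

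Section 2 introduces the rounded process and Section 3 states the general lower bound. Sections 4 and 5 treat $\sigma$ and $\alpha$. All proofs are in Section 6.

## 2. Rounded stable Lévy processes

Let $\alpha\in(0,2)$ and $\gamma=1/\alpha$. Let $(\tau_j,v_j)$ be the points of a unit-rate Poisson process on $[0,1]\times(0,\infty)$, ordered by $v_j$, and let $\varsigma_j$ be independent fair signs. Put

$$Z^\circ_t=\sum_{\tau_j\le t}\varsigma_jv_j^{-\gamma},\qquad Z_t=\sum_{\tau_j\le t}\varsigma_j\lceil v_j\rceil^{-\gamma}. \tag{2}$$

For a Lévy measure $\nu$, write $\bar\nu(x)=\nu\{y:|y|\ge x\}$. The first series is the usual representation of the symmetric stable process with $\bar\nu(x)=x^{-\alpha}$. The second defines the rounded stable process, with $\bar\nu(x)=\lfloor x^{-\alpha}\rfloor$. We call $\lceil v_j\rceil$ the *label* of the jump. Each positive integer occurs as a label at unit rate.

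We call $I_i=(t_{i-1},t_i]$ a *cell*. Let $Y_i$ and $Y_i^\circ$ be the increments of (1) over $I_i$ under $Z$ and $Z^\circ$. Then

$$Y_i^\circ\overset{\mathcal D}{=}n^{-\gamma}\sigma_iZ_1^\circ,\qquad \sigma_i=\Big(n\int_{I_i}\sigma^\alpha\Big)^\gamma. \tag{3}$$

We need some notation. Write $\theta=\log\sigma$, and let $\|\cdot\|$ be the supremum norm. For $\beta,L>0$ and $r=\lceil\beta\rceil-1$, let

$$\Sigma=\{\theta:\ \|\theta\|\le L,\ |\theta^{(r)}(t)-\theta^{(r)}(s)|\le L|t-s|^{\beta-r}\text{ for all }s,t\}.$$

Errors for $\theta$ and $\sigma$ are of the same order on $\Sigma$. Fix $t_0\in(0,1)$. The index lies in a compact interval $A\subset(0,2)$, which is a single point when $\alpha$ is known, and $\Gamma=\{1/\alpha:\alpha\in A\}$. The constants $c,C$ and the symbols $O_p,o_p$ are uniform over $\Sigma\times A$.

A sequence $r_n$ is a *lower bound* if, for some $c>0$ and all large $n$, every estimator has error at least $cr_n$ with probability at least $c$ under some parameter value. It is the *minimax rate* if, in addition, some estimator has error $O_p(r_n)$.

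The two time scales estimator of $\gamma$ is $\tilde\gamma=(S_n^*-S_n)/\log2$, where $S_n$ and $S_n^*$ are the averages of $\log|Y_i|$ and $\log|Y_{2i-1}+Y_{2i}|$. The kernel median at $t_0$ is the lower weighted median of the $n^\gamma|Y_i|$. We take a nonnegative compactly supported kernel and a bandwidth $b_n$ with $nb_n\to\infty$.

**Proposition 1.** *The following hold uniformly over $\|\theta\|\le L$ and $\alpha\in A$.*

(i) *For every interval $I\subset\mathbb R$, $|\mathbb P(Y_i\in I)-\mathbb P(Y_i^\circ\in I)|\le1/n$.*

(ii) *The values of $\tilde\gamma$ computed from $(Y_i)$ and from $(Y_i^\circ)$ differ by $o_p(n^{-1/2})$.*

(iii) *The distribution functions of the two kernel medians differ by $O(b_n)$.*

Thus the central limit theorem for the index in Zhao and Wu (2009) and their pointwise central limit theorem for the volatility carry over to the rounded driver, apart from their normalization of the scale. Their equations (5) and (8), together with (ii), also give

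$$\tilde\gamma-\gamma=O_p\big(n^{-1/2}+n^{-\min(\beta,1)}\big). \tag{4}$$

From now on $\tilde\gamma$ is projected onto $\Gamma$, and $\tilde\alpha=1/\tilde\gamma$.

## 3. A lower bound for general drivers

**Condition 1.** The driver is a symmetric Lévy process without Gaussian part, and $c_1x^{-\alpha}\le\bar\nu(x)\le c_2x^{-\alpha}$ for $0<x\le1$, where $c_1,c_2>0$.

This covers symmetric stable, tempered stable and semistable processes, as well as the rounded process. The measure $\nu$ may be singular.

**Theorem 1.** *Let $\beta>0$, and let the driver in (1) have a known law that satisfies Condition 1. Over $\Sigma$, the sequence $n^{-\beta/(\alpha\beta+1)}$ is a lower bound for estimating $\theta(t_0)$, and $(\log n/n)^{\beta/(\alpha\beta+1)}$ is a lower bound for estimating $\theta$ in the supremum norm.*

The rate has a simple interpretation. The largest jump in a window of length $h$ has order $h^\gamma$. The other jumps in its cell blur it by $n^{-\gamma}$. If the size of the jump of $Z$ were known, this one increment would give $\sigma$ with error $(nh)^{-\gamma}$. Balancing this against $h^\beta$ yields the pointwise rate.

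## 4. Estimate $\sigma$: recovering the labels

In Sections 4 and 5 the driver is the rounded stable process.

### 4.1. Smooth volatility

A large increment is usually close to a single jump. If that jump has label $k$, then $\log|Y_i|\approx\theta(t_i)-\gamma\log k$. Given estimates $(\theta',\gamma')$, we therefore *decode* the cell by

$$\hat k_i=\text{the positive integer nearest to }\exp\{(\theta'(t_i)-\log|Y_i|)/\gamma'\}. \tag{5}$$

Heuristically, an error of size $\eta$ allows us to decode the labels up to about $1/\eta$. This gives nearly exact values of $\theta$ at about $1/\eta$ times, and interpolation then has error about $\eta^\beta$. For $\beta>1$ this is an improvement, and it can be repeated.

The estimator starts from $\tilde\gamma$ and a step function $\tilde\theta$. On each of $\lfloor n^{1/4}\rfloor$ equal intervals, $\tilde\theta$ is the average of $\log|Y_i|+\tilde\gamma\log n-\mu(\tilde\gamma)$, where $\mu(\gamma)=\mathbb E\log|Z_1^\circ|$. Let $K$ increase through the powers of two in the range

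$$n^{1/(2\beta+3)}\le K\le\{n(\log n)^{\tilde\alpha\beta}\}^{1/(\tilde\alpha\beta+1)}.$$

At each $K$, perform the following steps. The large constant $Q$ and the small constant $c_*$ depend only on $(A,\beta,L)$.

1. Decode all cells using the current estimates.
2. Let $x$ be the power of two nearest to $K^{-\tilde\gamma}$. Divide $[0,1]$ into $M=\lfloor c_*K/\log n\rfloor$ equal intervals. In each interval form two groups of cells, those with $|Y_i|\in(x,2x]$ and those with $|Y_i|\in(x/Q,2x/Q]$.
3. Update the estimates to a minimizer over $(\theta'',\gamma'')\in\Sigma\times\Gamma$ of

$$\max_{\text{nonempty groups}}\ \operatorname*{lower\ median}_{i\in\text{group}}\ \big|\log|Y_i|-\theta''(t_i)+\gamma''\log\hat k_i\big|. \tag{6}$$

A minimizer exists by compactness. Denote the final estimates by $(\hat\theta,\hat\gamma)$.

**Theorem 2.** *Assume $\beta>1$, and $\beta(1-\alpha)\le1$ for all $\alpha\in A$.*

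(i) *If $\alpha$ is known, the minimax rate in the supremum norm is $(\log n/n)^{\beta/(\alpha\beta+1)}$, and $\hat\theta$ attains it. The minimax rate for $\theta(t_0)$ is $n^{-\beta/(\alpha\beta+1)}$.*

(ii) *If $\alpha$ is unknown, then $\|\hat\theta-\theta\|=O_p\{(\log n/n)^{\beta/(\alpha\beta+1)}\log n\}$.*

The condition $\beta(1-\alpha)\le1$ is automatic for $\alpha\ge1$. It ensures that the unknown position of a jump within its cell is harmless. When $\beta(2-\alpha)>1$, the whole curve is estimated faster than $n^{-1/2}$. For example, $\alpha=1.7$ and $\beta=4$ give the exponent $0.513$, against $0.444$ in the stable model.

### 4.2. Rough volatility

For $\beta<1$ the iteration makes no progress. One might hope that another method would succeed. For instance, two jumps that are close in time share almost the same volatility, so their ratio carries information about their labels. The next theorem rules out any gain in rate.

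**Theorem 3.** *Let $\alpha\in(0,2)$ be known and let $0<\beta<1$. The minimax rate for $\theta(t_0)$ is $n^{-\beta/(2\beta+1)}$, and a local median attains it.*

For every $\alpha\in(0,2)$, Theorem 2 applies when $\beta$ is slightly larger than one. The pointwise minimax exponent thus has left limit $1/3$ and right limit $1/(1+\alpha)$ at $\beta=1$.

The proof adds a small fractional Brownian motion to $\sigma^\alpha$ near $t_0$. For each realization, the jumps lie on countably many curves in the plane of times and sizes. After averaging over the perturbation, the large jumps are nevertheless close in total variation to those of a stable process.

## 5. Estimate $\alpha$: two jump sizes

With the labels available, we can compare two jump sizes in place of two time scales. Decode all cells using $(\hat\theta,\hat\gamma)$. Let $M$ be the power of two nearest to $n^{1/(\tilde\alpha\beta+1)}$, and form $M$ disjoint blocks of $\lfloor n/M\rfloor$ consecutive cells. Split each block into $2r+1$ nearly equal runs of cells, and let $J_0,\dots,J_r$ be the alternate runs.

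Fix a large constant $Q$. A block is *usable* if it has

- exactly one label in $(M,2M]$, which we index by $-$;
- exactly one label in $(QM,(Q+1)M]$, which we index by $+$;
- exactly $r+1$ labels in $(2M,3M]$, one in each $J_j$, which we index by $j=0,\dots,r$.

Let $u_-,u_+,u_0,\dots,u_r$ be the right endpoints of the corresponding cells, and let $\ell_0,\dots,\ell_r$ be the Lagrange polynomials with nodes $u_0,\dots,u_r$. For numbers $f$ attached to these cells, define

$$\mathcal Cf=f_+-f_--\sum_{j=0}^r\{\ell_j(u_+)-\ell_j(u_-)\}f_j,\qquad T=-\frac{\mathcal C\log|Y|}{\mathcal C\log\hat k}. \tag{7}$$

The contrast $\mathcal C$ annihilates polynomials of degree at most $r$, so it nearly removes $\theta$. Let $\check\gamma$ be the median of $T$ over the usable blocks, projected onto $\Gamma$, and let $\check\alpha=1/\check\gamma$. Write

$$r_n(\alpha)=n^{-(2\beta+1)/(2\alpha\beta+2)}.$$

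**Theorem 4.** (i) *If $A\subset(1,2)$ and $\beta\ge3/2$, then $\check\alpha-\alpha=O_p(r_n(\alpha))$.*

(ii) *For every $\alpha_0\in(1,2)$ and $\beta>0$, the sequence $r_n(\alpha_0)$ is a lower bound for estimating $\alpha$ over $\theta\in\Sigma$ and $|\alpha-\alpha_0|\le r_n(\alpha_0)$.*

With $N=n^{(2\beta+1)/(\alpha\beta+1)}$, the pointwise rate in Theorem 2 is $N^{-\beta/(2\beta+1)}$ and the rate in Theorem 4 is $N^{-1/2}$. Where both theorems apply, rounding has the same effect on the two rates as increasing the sample size from $n$ to $N$.

The rounded process is meant as an extremal example and not as a model for financial data. Our estimators use the form of its atoms and the values of $(\beta,L)$. We do not determine the volatility rate for $\beta=1$ or $\beta(1-\alpha)>1$, or the index rate outside the range of Theorem 4(i).

## 6. Proofs

Write $d^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and use the same notation for random variables with these laws. Total variation distance is at most $d$. The quantity $d^2$ is jointly convex, is subadditive over products, and does not increase under a common randomization.

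For lower bounds we use the standard reduction to two priors (Tsybakov, 2009, Chapter 2). If the target values under the two priors are separated by $cr_n$, and the total variation distance between the mixtures stays below some constant less than one, then $r_n$ is a lower bound. We also use the Mecke formula

$$\mathbb E\sum_{p\in\mathcal N}f(p,\mathcal N\setminus\{p\})=\int\mathbb Ef(p,\mathcal N)\,\Lambda(dp)$$

for a Poisson process $\mathcal N$ with intensity $\Lambda$ (Last and Penrose, 2017, Chapter 4).

### 6.1. Proof of Theorem 1

The following lemma shows that a sum of small jumps is statistically regular, whether or not the Lévy measure has a density.

**Lemma 1.** *For $|\lambda|\le2$, let $R_\lambda$ have characteristic function $e^{-\Psi_\lambda}$, where*

$$\Psi_\lambda(\omega)=\int\{1-\cos(\omega x_\lambda(z))\}\,q_\lambda(z)\,m(dz),$$

*and $x_\lambda$ and $q_\lambda\ge0$ are twice continuously differentiable in $\lambda$. Suppose that $|\partial_\lambda^jx_\lambda|\le F\le C_0$ and $|\partial_\lambda^jq_\lambda|\le C_0$ for $j=0,1,2$, that $\int F^2dm\le C_0$, and that $\Psi_\lambda(\omega)\ge c_0|\omega|^a-C_0$, where $a,c_0>0$. Then $R_\lambda$ has a density bounded by $C$, and*

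$$d^2(R_\lambda+y,R_0)\le C(\lambda^2+y^2),\qquad|\lambda|\le1,\ y\in\mathbb R.$$

*The constant $C$ depends only on $(a,c_0,C_0)$.*

**Proof.** Differentiating under the integral and using $|\sin u|\le|u|$ gives $|\partial_\omega^i\partial_\lambda^j\Psi_\lambda|\le C(1+\omega^2)$ for $i,j\le2$. By Fourier inversion and two integrations by parts, the density $p(\lambda,y)$ satisfies

$$p+|\partial_\lambda^2p|+|\partial_y^2p|\le C/(1+y^2).$$

We use a local form of Glaeser's (1963) inequality. If $f\ge0$ and $|f''|\le b$ on $[-1,1]$, then $|f'(0)|\le f(0)/u+bu/2$ for $0<u\le1$. Optimizing over $u$ gives $f'(0)^2\le Cf(0)\{f(0)+b\}$.

Applied in each variable, this yields $(\partial_\lambda p)^2+(\partial_yp)^2\le Cp/(1+y^2)$ for $|\lambda|\le1$. Both partial derivatives of $\sqrt p$ are therefore bounded in $L^2(dy)$. Integrating them proves the claim. ◇

**Proof of Theorem 1.** Suppose $|\theta|\le\varepsilon\le1$ on a cell. Write $n^\gamma Y_i=V^\theta+R^\theta$, where $V^\theta$ collects the jumps of the driver with $|z|\ge n^{-\gamma}$.

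Apply Lemma 1 with $m=dt\,\nu(dz)$ on $I_i\times\{|z|<n^{-\gamma}\}$, with $q_\lambda=1$, and with $x_\lambda=e^{\lambda\theta(t)/\varepsilon}n^\gamma z$. Condition 1 gives $\int(n^\gamma z)^2dm\le C$. For $|\omega|\ge1$ and a small fixed $\delta$, the set $\delta\le n^\gamma|z\omega|<e^{-2}$ has $m$-measure at least $c|\omega|^\alpha$, which gives the lower bound on $\Psi_\lambda$. Since $R^\theta=R_\varepsilon$, conditioning on the large jumps gives

$$d^2(Y_i^\theta,Y_i^0)\le C\varepsilon^2+C\,\mathbb E\min\{1,(V^\theta-V^0)^2\}.$$

Average first over the signs of the large jumps. The last expectation is then at most $n^{-1}\int\min(1,4\varepsilon^2n^{2\gamma}z^2)\,\nu(dz)$. Hence

$$d^2(Y_i^\theta,Y_i^0)\le C(\varepsilon^\alpha+n^{-1}). \tag{8}$$

Compare $\theta=0$ with a smooth bump of width $h$ and height $\kappa h^\beta$, which lies in $\Sigma$ for small $\kappa$. By (8), the squared distances over the cells sum to at most $C\kappa^\alpha nh^{1+\alpha\beta}+Ch$. Taking $h=n^{-1/(\alpha\beta+1)}$ proves the pointwise bound.

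For the uniform bound take $h=(\log n/n)^{1/(\alpha\beta+1)}$. Place $M\asymp1/h$ bumps on disjoint sets of cells, and include each independently with probability $1/2$. The Hellinger affinity between presence and absence of a bump is at least $cn^{-C\kappa^\alpha}$, and the Bayes error is at least a quarter of its square. For small $\kappa$ this error exceeds $M^{-1/2}$. By independence, the probability of identifying all bumps is at most $(1-M^{-1/2})^M\to0$. ◇

### 6.2. Proof of Proposition 1

(i) Let $Y^{(\lambda)}$ be the increment under the Lévy measure $\lambda\nu+(1-\lambda)\nu^\circ$, where $\nu$ and $\nu^\circ$ belong to $Z$ and $Z^\circ$. For $f\in C_c^\infty$, differentiation of the characteristic function gives

$$\frac{d}{d\lambda}\mathbb Ef(Y^{(\lambda)})=\mathbb E\int_{I_i}\int G_t(|y|)\,(\nu-\nu^\circ)(dy)\,dt,$$

where $G_t(y)=\frac12f(Y^{(\lambda)}+\sigma(t)y)+\frac12f(Y^{(\lambda)}-\sigma(t)y)-f(Y^{(\lambda)})$.

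The inner integral equals $\int_0^\infty G_t'(y)(\lfloor y^{-\alpha}\rfloor-y^{-\alpha})\,dy$. Its absolute value is at most $\frac12\int|f'|$. Thus $|\mathbb Ef(Y_i)-\mathbb Ef(Y_i^\circ)|\le(2n)^{-1}\int|f'|$. Now approximate $\mathbf 1_I$ by functions with $\int|f'|=2$.

(ii) Let $\delta=1/(2\gamma+1)$. With probability at least $1-n^{-\delta}$, a given cell has no point with $v_j\le n^{1-\delta}$. The contribution of the remaining points to $n^\gamma(Y_i-Y_i^\circ)$ has variance at most

$$Cn^{2\gamma-1}\int_{n^{1-\delta}}^\infty v^{-2\gamma-2}dv\le C/n.$$

Hence $n^\gamma(Y_i-Y_i^\circ)\to0$ in probability. Both $n^\gamma Y_i$ and $n^\gamma Y_i^\circ$ have bounded densities by Lemma 1. Separating the jumps larger than $x$ and applying Chebyshev's inequality to the rest gives

$$\mathbb P(|Y_i|>x)\le Cx^{-\alpha}/n,\qquad x>0, \tag{9}$$

and the same bound holds for $Y_i^\circ$. So $\log|n^\gamma Y_i|$ and $\log|n^\gamma Y_i^\circ|$ have uniformly exponential tails.

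Put $D_i=\log|Y_i|-\log|Y_i^\circ|$. It follows that $\max_i\mathbb ED_i^2\to0$. By (i),

$$|\mathbb ED_i|\le\int\min(2/n,Ce^{-c|y|})\,dy=O(\log n/n).$$

The $D_i$ are independent, so their average is $o_p(n^{-1/2})$. The same argument applies to cells of double length.

(iii) The event that the kernel median is at most $y$ depends on $O(nb_n)$ independent indicators $\mathbf 1\{n^\gamma|Y_i|\le y\}$. By (i), each can be coupled with its stable counterpart with failure probability at most $1/n$. ◇

### 6.3. Proof of Theorem 2

Call a cell *$D$-clean* if $Y_i$ is within $Dn^{-\gamma}$ of a jump of $X$ in that cell.

**Lemma 2.** *For each $\delta>0$ there is a $D$ such that, for all $x>0$,*

$$\mathbb P(|Y_i|>x,\ I_i\text{ is not }D\text{-clean})\le\delta x^{-\alpha}/n.$$

*Moreover, there are $c,c'>0$ such that $\mathbb P(x<|Y_i|\le2x)\ge cx^{-\alpha}/n$ for $n^{-\gamma}\le x\le c'$.*

**Proof.** By Chebyshev's inequality, the probability that $|Y_i|>x$ while $Z$ has no jump of size at least $\rho x$ in the cell is at most $C\rho^{2-\alpha}x^{-\alpha}/n$. By the Mecke formula and (9), the probability that there is such a jump and the cell is not clean is at most $C(\rho x)^{-\alpha}D^{-\alpha}/n$. Choose $\rho$ small and then $D$ large. The second claim follows from Proposition 1(i), (3), and the power tail of the stable density. ◇

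Suppose that a cell is clean and $|Y_i|>x\ge2Dn^{-\gamma}$. Let $k_i$ be the label of the jump in question. Since $\theta$ is Lipschitz,

$$k_i\le Cx^{-\alpha},\qquad\big|\log|Y_i|-\theta(t_i)+\gamma\log k_i\big|\le C(Dn^{-\gamma}/x+n^{-1}). \tag{10}$$

Measure the error of $(\theta',\gamma')$ by $\eta=\|\theta'-\theta\|+|\gamma'-\gamma|\log n$. Taking logarithms in (5) shows that there is a $c>0$ such that, for integers $k\le n$,

$$k\Big(\eta+\big|\log|Y_i|-\theta(t_i)+\gamma\log k\big|\Big)\le c\quad\Longrightarrow\quad\hat k_i=k. \tag{11}$$

*The initial estimates.* Each average defining $\tilde\theta$ contains about $n^{3/4}$ independent variables $\log|Y_i|$ of bounded variance. Their means are $\theta(t_i)-\gamma\log n+\mu(\gamma)+O(\log n/n)$ by Section 6.2, and $\mu$ is smooth. Chebyshev's inequality, a union bound and (4) give $\eta=O_p(n^{-1/4})$. Thus $K\eta\to0$ in probability at the first step.

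By (4), with probability tending to one, $x$ is within a factor two of $K^{-\gamma}$ at every step, and the last $K$ is of order $\{n(\log n)^{\alpha\beta}\}^{1/(\alpha\beta+1)}$. Put $\varepsilon_K=(\log n/K)^\beta$. For every $K$ in use,

$$(K/n)^\gamma+n^{-1}\le C\varepsilon_K. \tag{12}$$

The bound on $n^{-1}$ uses $\beta(1-\alpha)\le1$.

*The groups.* By (10), a clean cell in a group of the first kind has $\log k_i=-\alpha\log x+O(1)$. In a group of the second kind, $\log k_i=-\alpha\log x+\alpha\log Q+O(1)$. For large $n$ the $O(1)$ terms depend only on $L$ and $A$. Put $\ell=-\alpha\log x+\frac12\alpha\log Q$. Choose $Q$ so that $\log k_i-\ell$ lies in $[-C,-1]$ for the first kind and in $[1,C]$ for the second.

For deterministic $K$ and $x$, Lemma 2 shows that each group has expected size at least $c\log n/c_*$. Choose $D$ so that the expected number of its cells that are not clean is at most one tenth of this. For small $c_*$, Chernoff's bound shows that the group has a strict majority of clean cells with probability at least $1-n^{-2}$. There are $O(n\log n)$ possible choices of $K$, $x$ and the group. So, with probability tending to one, every group at every step has a clean majority. The rest of the iteration is deterministic on these events.

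*One step.* Suppose $K\eta=o(1)$. Since $K\varepsilon_K\to0$ uniformly in $K$, (10)–(12) show that all clean cells in the groups are decoded correctly. The criterion (6) is then at most $C\varepsilon_K$ at the true parameter, and hence at the minimizer. Each group therefore contains a clean cell whose residual at the minimizer is at most $C\varepsilon_K$.

Put $a=\gamma''-\gamma$ and $G=\theta''-\theta-a\ell$. In those cells,

$$|G(t_i)-a(\log k_i-\ell)|\le C\varepsilon_K. \tag{13}$$

In each of the $M$ intervals, the two values of $\log k_i-\ell$ have opposite signs. Take the convex combination that cancels them. By the intermediate value theorem, the interval contains a point where $|G|\le C\varepsilon_K$.

Given $t$, choose $r+1$ such points from alternate intervals near $t$. They are at least $1/M$ apart and within $C/M$ of $t$. The Taylor polynomial of $G$ at $t$ of degree $r$ is $O(\varepsilon_K+M^{-\beta})$ at these points. Lagrange interpolation gives $|G(t)|\le C\varepsilon_K$, and (13) then gives $|a|\le C\varepsilon_K$.

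The new error is thus $\eta\le C\varepsilon_K\log n$, with a constant that does not depend on earlier steps. Since $\beta>1$, we have $2K\eta=o(1)$ uniformly, and the induction continues. The last step proves (ii). If $\alpha$ is known, then $a=0$ and $\|\hat\theta-\theta\|\le C\varepsilon_K$, which is the uniform upper bound in (i).

*The pointwise rate.* Let $\alpha$ be known and $h=n^{-1/(\alpha\beta+1)}$. Take $r+1$ runs of cells of length of order $h$, at least $h$ apart and within $Ch$ of $t_0$. In each, select the cell with the largest $|Y_i|$.

Apply Lemma 2 with $x=(h/b)^\gamma$ and $\delta=b^{-2}$, where $b$ is a large constant. With probability at least $1-Ce^{-cb}-C/b$, all selected cells are clean and have $|Y_i|>x$. By (10), their labels are $O(1/h)$ and their errors are $O(h^\beta)$, because $(nh)^{-\gamma}=h^\beta\ge n^{-1}$. By (11), $\hat\theta$ decodes them correctly with probability tending to one.

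Interpolate the values $\log|Y_i|+\gamma\log\hat k_i$ by a polynomial of degree $r$. Its value at $t_0$ is $\theta(t_0)+O_p(h^\beta)$. Theorem 1 supplies both lower bounds in (i). ◇

### 6.4. Proof of Theorem 3

Fix $H$ with $\max(\beta,1/2)<H<1$, and let $B$ be a fractional Brownian motion with index $H$. We need its well-known local nondeterminism with a constant that does not depend on the number of increments, so we include a proof.

**Lemma 3.** *There is a $c>0$ such that, for all $p$, all $0=s_0<\dots<s_p$ and all real $v_i$,*

$$\operatorname{Var}\sum_{i=1}^pv_i\{B(s_i)-B(s_{i-1})\}\ge c\sum_{i=1}^pv_i^2l_i^{2H},\qquad l_i=s_i-s_{i-1}.$$

**Proof.** Put $U_i=(s_{i-1},s_i]$, $f=\sum v_i\mathbf 1_{U_i}$, $g=\sum v_il_i^{2H-1}\mathbf 1_{U_i}$ and $S=\int fg=\sum v_i^2l_i^{2H}$. The variance is a constant multiple of $\int|\hat f(\omega)|^2|\omega|^{1-2H}d\omega$. Also,

$$\int|\hat g(\omega)|^2|\omega|^{2H-1}d\omega=C\iint\frac{|g(x)-g(y)|^2}{|x-y|^{2H}}\,dx\,dy\le C\sum_iv_i^2l_i^{4H-2}\int_{U_i}\int_{U_i^c}\frac{dy\,dx}{|x-y|^{2H}}\le CS.$$

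By Parseval's identity and the Cauchy–Schwarz inequality, $S^2$ is at most $CS$ times the variance. ◇

**Proof of Theorem 3.** Let $J$ be a run of cells of length $h\asymp n^{-1/(2\beta+1)}$ whose midpoint is within $1/n$ of $t_0$.

For the upper bound, divide the median of the $n^\gamma|Y_i|$ in $J$ by the median of $|Z_1^\circ|$. In (3), $\sigma_i=\sigma(t_0)+O(h^\beta)$ on $J$. Proposition 1(i), the positivity of the stable density and Chebyshev's inequality show that the error is $O_p(h^\beta+(nh)^{-1/2})=O_p(h^\beta)$.

For the lower bound, let $\varrho(t)$ be the distance from $t$ to $J^c$. Define two priors on $s=\sigma^\alpha$ by

$$s(t)=1+j\kappa\varrho(t)^\beta+B(\varrho(t)),\qquad j=0,1.$$

Both are conditioned on the event $\mathcal E$ that the $\beta$-Hölder seminorm of $B$ on $[0,h/2]$ is at most $\kappa/4$. By self-similarity this seminorm is $O_p(h^{H-\beta})$, so $\mathbb P(\mathcal E)\to1$.

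On $\mathcal E$ we have $\|s-1\|\le\varepsilon:=2\kappa h^\beta$, and $\gamma\log s\in\Sigma$ if $\kappa$ is small. The values of $s(t_0)$ under the two priors are separated by $\kappa\varrho(t_0)^\beta/2\asymp h^\beta$. Outside $J$ we have $s=1$. It suffices to show that each mixture on $J$ is within $C\kappa+o(1)$ in total variation of a law that does not depend on $j$.

*Step 1: reduction to the large jumps.* A jump of $X$ with time $t$ and label $k$ has absolute size $u^{-\gamma}$, where $u=k/s(t)\ge1/2$. Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Put $w(u)=\{1-\chi(4u)\}\chi(u/n)$. Then $w$ is supported in $[1/4,2n]$ and $\int|w''|\le C$. Mark each jump independently with probability $w(u)$. Given $s$, the marked and unmarked jumps are independent.

Consider the sum of the unmarked jumps in a cell. Apply Lemma 1 with Lebesgue times counting measure on $I_i\times\{k>n/2\}$, and with

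$$s_\lambda=1+\frac{\lambda(s-1)}{4\varepsilon},\qquad x_\lambda=(ns_\lambda/k)^\gamma,\qquad q_\lambda=1-\chi\big(k/(ns_\lambda)\big).$$

Here $1/2\le s_\lambda\le3/2$, and we may take $F=C(n/k)^\gamma$. For $|\omega|\ge1$, the labels between $3n|\omega|^\alpha$ and $6n|\omega|^\alpha$ give $\Psi_\lambda(\omega)\ge c|\omega|^\alpha$. Since $s=s_{4\varepsilon}$, replacing all unmarked sums by their versions under $s=1$ costs at most $Cnh\varepsilon^2\le C\kappa^2$ in $d^2$.

The marked points $(t,u)$ form a Poisson process of total mass $O(nh)$. The value of $d^2$ between two Poisson laws is at most its value between their intensities. So, at a further cost of $Cnh\varepsilon^2$, we may divide the intensity by $s(t)$. Let $\Pi_s$ be the resulting Poisson law. Its intensity is

$$s(t)^{-1}\sum_{k\ge1}w\big(k/s(t)\big)\,\delta_{k/s(t)}(du)\,dt,\qquad t\in J.$$

The signs are fair and independent of everything else. After these replacements, the data are obtained from $\Pi_s$ by a randomization that does not depend on $s$. Let $\Pi$ be the Poisson law with intensity $w(u)\,du\,dt$. It remains to prove, for each $j$, that

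$$\big\|\mathbb E(\Pi_s\mid\mathcal E)-\Pi\big\|_{TV}\to0. \tag{14}$$

*Step 2: a second moment.* The intensity of $\Pi_s$ is singular, so we smooth it first. Write $e(y)=\exp(2\pi\sqrt{-1}\,y)$. Let $\phi$ be a smooth probability density supported in $[-1,1]$. For $0<\delta<1/8$ put

$$f_\delta(y)=\sum_{k\in\mathbb Z}\delta^{-1}\phi\Big(\frac{y-k}{\delta}\Big)=\sum_{m\in\mathbb Z}a_me(my),\qquad a_0=1,\quad|a_m|\le\frac{C}{(1+\delta|m|)^3}.$$

Let $\Pi_s^\delta$ have intensity $w(u)f_\delta(us(t))\,du\,dt$. For fixed $n$, the mixture of the $\Pi_s^\delta$ converges weakly to that of the $\Pi_s$ as $\delta\to0$. Total variation distance is lower semicontinuous under weak convergence. It is therefore enough to prove (14) for $\Pi_s^\delta$, uniformly in $\delta$.

Let $s,s'$ be independent draws from the same prior. By the formula for Poisson likelihood ratios, the second moment under $\Pi$ of the density of the mixture is

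$$\mathbb E\exp\int_J\int w(u)\{f_\delta(us(t))-1\}\{f_\delta(us'(t))-1\}\,du\,dt.$$

Two integrations by parts give $|\int w(u)\{f_\delta(us')-1\}\,du|\le C\sum_{m\ne0}m^{-2}$. Hence the exponent is $W+O(h)$, where

$$W=\int_J\int w(u)f_\delta(us(t))\{f_\delta(us'(t))-1\}\,du\,dt.$$

Removing the conditioning from $s'$ costs at most a factor $1/\mathbb P(\mathcal E)\to1$. So we fix $s$ with values in $[1/2,2]$ and let $s'$ be unconditioned. We must show that $\mathbb Ee^W\le1+o(1)$, uniformly in $s$ and $\delta$.

*Step 3: counting frequencies.* Expanding $f_\delta(us')-1$ gives

$$W=\int_J\int e(\omega s'(t))\,\mu_t(d\omega)\,dt.$$

Here $\mu_t$ is the sum over $m\ne0$ of $a_m$ times the image of $w(u)f_\delta(us(t))\,du$ under $u\mapsto mu$. It is a finite complex measure that does not depend on $s'$. We claim that, for each $\zeta\in(0,1)$,

$$|\mu_t|([y,y+1])\le C_\zeta(1+|y|)^\zeta,\qquad y\in\mathbb R, \tag{15}$$

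uniformly in $n$, $\delta$, $s$ and $t$.

Write $s=s(t)$ and substitute $us=k+z$, where $k\ge1$ and $|z|\le\delta$. The left side of (15) is at most

$$2\sup_{|z|\le\delta}\sum_{m\ne0}\sum_{k\ge1}|a_m|\,\mathbf 1\{sy\le m(k+z)\le sy+s\}.$$

In a nonzero term, the integer $N=mk$ satisfies $|N-sy|\le2+\delta|m|$. Therefore $|a_m|\le C(1+|N-sy|)^{-3}$. The number of pairs $(m,k)$ with product $N$ is the number of divisors of $|N|$, which is at most $C_\zeta|N|^\zeta$ (Hardy and Wright, 1979, Theorem 315). Summing over $N$ proves (15).

*Step 4: exponential moments.* Choose $\zeta$ so that $H':=H(1+2\zeta)<1$. Write $W=W_1+W_2$ according to the two halves of $J$. On either half, use $\varrho(t)$ as the time variable and absorb the deterministic part of $s'$ into the phase of $\mu_t$. Each half then has the form

$$V=\int_0^{h/2}\int e(\omega B(t))\,\mu_t(d\omega)\,dt,$$

and (15) still holds. The variable $V$ is real, and it is bounded for fixed $n$ and $\delta$.

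Expand $V^p$ and order the times as $0=s_0<s_1<\dots<s_p\le h/2$. Put $l_i=s_i-s_{i-1}$, $v_i=\omega_i+\dots+\omega_p$ and $v_{p+1}=0$. By Lemma 3,

$$\frac{|\mathbb EV^p|}{p!}\le\int_{s_1<\dots<s_p}\int\prod_{i=1}^p\exp(-cv_i^2l_i^{2H})\prod_{i=1}^p|\mu_{s_i}|(d\omega_i)\,ds_1\cdots ds_p.$$

Write $|\mu_t|(d\omega)=(1+|\omega|)^\zeta\tilde\mu_t(d\omega)$. By (15), $\tilde\mu_t$ gives mass at most $C$ to every unit interval. Since $1+|\omega_i|\le(1+|v_i|)(1+|v_{i+1}|)$, the inner integral is at most

$$\int\prod_{i=1}^p(1+|v_i|)^{2\zeta}\exp(-cv_i^2l_i^{2H})\prod_{i=1}^p\tilde\mu_{s_i}(d\omega_i).$$

The variable $\omega_1$ occurs only in $v_1$. Integrating it out gives at most $Cl_1^{-H'}$, whatever the other variables are. Continuing with $\omega_2,\dots,\omega_p$, we obtain

$$\frac{|\mathbb EV^p|}{p!}\le\Big(C\int_0^hl^{-H'}dl\Big)^p\le(Ch^{1-H'})^p.$$

Summing over $p$ gives $\mathbb Ee^{2V}\le1+O(h^{1-H'})$. By the Cauchy–Schwarz inequality, the same bound holds for $\mathbb Ee^{W_1+W_2}$. The $\chi^2$ divergence of the mixture from $\Pi$ thus tends to zero uniformly in $\delta$. This proves (14). ◇

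### 6.5. Proof of Theorem 4

**Proof of (i).** By (4), with probability tending to one $M$ takes one of at most two deterministic values of order $n^{1/(\alpha\beta+1)}$. We may therefore treat it as deterministic. Put $\varepsilon=M^{-\beta}\asymp(M/n)^\gamma$.

*An oracle version.* First define usable blocks and $T$ through the true jumps and labels, requiring also that the $r+3$ jumps lie in distinct cells. The blocks are then independent, and each is usable with probability at least $c$. The numbers $\ell_j(u_+)-\ell_j(u_-)$ are bounded and sum to zero. Hence $\mathcal C\log k\ge\log(Q/2)-C\ge1$ for large $Q$.

For each selected jump, with exact time $\tau$, write $\log|Y|=\theta(\tau)-\gamma\log k+z$. Then

$$T-\gamma=-\frac{U}{\mathcal C\log k},\qquad U=\mathcal C\theta(\tau)+\mathcal Cz.$$

Taylor's formula gives $|\mathcal C\theta(\tau)|\le C(\varepsilon+n^{-1})\le C\varepsilon$.

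Condition on all jumps in the block whose labels lie in the three ranges. The variables $z$ are then independent, and $z=\log|1+\varsigma k^\gamma R/\sigma(\tau)|$, where $R$ is the sum of the other jumps in the cell. The law of $R$ is within $CM/n\le C\varepsilon$ in total variation of the unconditional law of $Y_i$. Also, $\sigma_i/\sigma(\tau)=1+O(1/n)$. For small $b>0$,

$$\sup_y\big|\mathbb P(\log|1+bZ_1^\circ|\le y)-\mathbb P(bZ_1^\circ\le y)\big|\le Cb. \tag{16}$$

To see this, note that the event $|bZ_1^\circ|>1/2$ has probability $O(b^\alpha)$, which settles the case $|y|>1$. For $|y|\le1$, use $|e^y-1-y|\le y^2$ and the bound $C(1+|u|)^{-2}$ on the stable density, which holds since $\alpha>1$.

By Proposition 1(i), (3) and (16), each $z$ is within Kolmogorov distance $C\varepsilon$ of $(k/n)^\gamma Z_1^\circ$. By independence and stability, $U$ is within Kolmogorov distance $C\varepsilon$ of

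$$U^*=\mathcal C\theta(\tau)+\rho Z^*.$$

Here $Z^*$ is an independent copy of $Z_1^\circ$, and $\rho^\alpha$ is the sum of $|\text{coefficient}|^\alpha k/n$ over the terms of $\mathcal C$. In particular, $\rho\asymp\varepsilon$.

Given that the block is usable, exchanging the times of the jumps $+$ and $-$ preserves the law of the configuration. It changes the sign of $\mathcal C\theta(\tau)$ and leaves $\rho$ unchanged. So $U^*$ is symmetric, and its density is at least $c/\varepsilon$ on $[-\varepsilon,\varepsilon]$. Since $\mathcal C\log k\ge1$, we obtain for either sign

$$\mathbb P\{\pm(T-\gamma)\le y\mid\text{usable}\}\ge\tfrac12+cy/\varepsilon-C\varepsilon,\qquad0\le y\le\varepsilon.$$

Take $y=b\varepsilon M^{-1/2}$, where $b$ is a large constant. Consider the number of usable blocks with $\pm(T-\gamma)\le y$, minus the number of other usable blocks. Its mean is at least $cb\sqrt M$ and its variance is at most $M$. With probability at least $1-C/b^2$, the median is therefore within $y$ of $\gamma$, and it remains so after any $o(\sqrt M)$ blocks are altered. As $\varepsilon M^{-1/2}\asymp r_n(\alpha)$, it remains to compare the estimator with the oracle.

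*Decoding errors.* Put $M'=M(\log n)^4$. Call a cell *faulty* in any of the following cases.

(a) It has at least two jumps with labels at most $M'$.

(b) It has exactly one, and the sum of its other jumps exceeds $(M')^{-1-\gamma}/\log n$ in absolute value.

(c) It has none, and $|Y_i|>M^{-\gamma}/\log n$.

The expected number of cells of type (a) is at most $(M')^2/n=o(1)$. By the Mecke formula and (9), the expected number of type (b) is at most

$$C(M')^{2+\alpha}(\log n)^\alpha/n\le M^{1-\alpha(\beta-1)}(\log n)^C=o(\sqrt M).$$

This is where we use $\beta\ge3/2$ and $\min A>1$.

For (c), the sum of the jumps with labels above $M'$ has moment generating function at most $\exp(CM'/n)$ at $\pm(M')^\gamma$. The probability of (c) is thus at most $C\exp\{-(\log n)^{4\gamma-1}\}=o(1/n)$, since $\gamma>1/2$.

Section 6.3 shows that $(\hat\theta,\hat\gamma)$ has error $\eta\le M^{-\beta}(\log n)^C$ with probability tending to one. Work on this event and consider a cell that is not faulty. If it has a label at most $M'$, it is decoded correctly by (11). If not, its decoded label exceeds $(Q+1)M$. The estimator and the oracle therefore agree on all blocks without faulty cells, that is, on all but $o_p(\sqrt M)$ blocks. ◇

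**Proof of (ii).** Put $\gamma_0=1/\alpha_0$, $M=\lfloor n^{1/(\alpha_0\beta+1)}\rfloor$ and $a=\kappa M^{-\beta-1/2}$. Let $\varphi$ be smooth, with $\mathbf 1_{[0,1]}\le\varphi\le\mathbf 1_{[-1,2]}$. Define

$$\theta_\xi(t)=\kappa_0M^{-\beta}\sum_{j=0}^{M-1}\xi_j\varphi(Mt-j),$$

where the $\xi_j$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Compare the priors

$$(\gamma,\theta)=(\gamma_0,\theta_\xi)\qquad\text{and}\qquad(\gamma,\theta)=(\gamma_0+a,\ \theta_\xi+a\log M).$$

For small $\kappa_0$ and $\kappa$ and large $n$, both are supported in the parameter set. Their indices differ by a quantity of order $r_n(\alpha_0)$.

Condition on the times and labels of all jumps with labels at most $n$. Their law does not depend on the parameters. Call a jump with label $k\le M$ a *leader* if no other jump with label at most $k$ lies within $4/M$ of it in time. Leaders are more than $4/M$ apart.

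For each leader $(\tau,k)$, set $b_{\lfloor M\tau\rfloor}=\log(k/M)$. Set all other $b_j$ to zero, and put $g(t)=\sum_jb_j\varphi(Mt-j)$. The nonzero terms have disjoint supports. Hence $\|g\|\le\log M$, and

$$\Delta(\tau,k):=g(\tau)-\log(k/M)$$

vanishes at every leader.

Under the second prior, replace $\theta_\xi$ by $\theta_\xi+ag$. This shifts $\xi_j$ by $aM^\beta b_j/\kappa_0$. Since the density of $\xi_j$ has finite Fisher information, the expected cost in $d^2$ is at most

$$Ca^2M^{2\beta}\,\mathbb E\sum_jb_j^2\le Ca^2M^{2\beta}\sum_{k\le M}\log^2(k/M)\le C\kappa^2.$$

After this replacement, every jump is $e^{a\Delta(\tau,k)}$ times its value under the first prior.

Condition further on $\xi$ and on the signs of the jumps with labels at most $n$. For the labels above $n$, apply Lemma 1 with $q_\lambda=1$ and

$$x_\lambda(t,k)=e^{\theta_\xi(t)}(n/k)^{\gamma_0}\exp\{\lambda\Delta(t,k)/(\log n)^2\}.$$

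This equals $(n/k)^{\gamma_0+\lambda/(\log n)^2}$ times a factor that is bounded above and below and does not depend on $k$. For large $n$, the hypotheses hold with $F=C(n/k)^{\gamma_1}$, where $1/2<\gamma_1<\gamma_0$, and with $\Psi_\lambda(\omega)\ge c|\omega|-C$.

Take $\lambda=a(\log n)^2$, and treat the jumps with labels at most $n$ as shifts. For these jumps $|a\Delta|\le1$. Summing over cells and averaging over signs bounds the remaining cost in $d^2$ by

$$Cna^2(\log n)^4+Ca^2\,\mathbb E\sum_{(\tau,k):\,k\le n}(n/k)^{2\gamma_0}\Delta(\tau,k)^2. \tag{17}$$

The first term tends to zero because $\alpha_0<2$.

For the second term use the Mecke formula. Given a jump $(\tau,k)$, let $k'$ be the smallest label of another jump within $4/M$ of $\tau$. Then $\mathbb P(k'\le y)\le8y/M$. If the jump is not a leader, then $k>M$ or $k'\le k$, and in either case $|g(\tau)|\le\max\{0,\log(M/k')\}$. Consequently

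$$\mathbb E\Delta(\tau,k)^2\le C\min(1,k/M)\{1+\log^2(k/M)\}.$$

Since $1<2\gamma_0<2$, summing over $k$ bounds the second term in (17) by $Ca^2M(n/M)^{2\gamma_0}\le C\kappa^2$. The two mixtures are thus within $C\kappa+o(1)$ in total variation. Taking $\kappa$ small completes the proof. ◇

## References

Aït-Sahalia, Y., Jacod, J., 2008. Fisher's information for discretely sampled Lévy processes. Econometrica 76, 727–761.

Berman, S.M., 1973. Local nondeterminism and local times of Gaussian processes. Indiana University Mathematics Journal 23, 69–94.

Brouste, A., Masuda, H., 2018. Efficient estimation of stable Lévy process with symmetric jumps. Statistical Inference for Stochastic Processes 21, 289–307.

Clément, E., Gloter, A., 2020. Joint estimation for SDE driven by locally stable Lévy processes. Electronic Journal of Statistics 14, 2922–2956.

Fanuel, M., Tyagi, H., 2021. Recovering Hölder smooth functions from noisy modulo samples. arXiv:2112.01610.

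Garban, C., Sepúlveda, A., 2020. Statistical reconstruction of the Gaussian free field and KT transition. arXiv:2002.12284.

Glaeser, G., 1963. Racine carrée d'une fonction différentiable. Annales de l'Institut Fourier 13, 203–210.

Hardy, G.H., Wright, E.M., 1979. An Introduction to the Theory of Numbers, fifth ed. Oxford University Press, Oxford.

Ingster, Yu.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing under Gaussian Models. Springer, New York.

Ivanenko, D.O., Kulik, A.M., Masuda, H., 2015. Uniform LAN property of locally stable Lévy process observed at high frequency. ALEA 12, 835–862.

Jirak, M., Meister, A., Reiß, M., 2014. Adaptive function estimation in nonparametric regression with one-sided errors. The Annals of Statistics 42, 1970–2002.

Last, G., Penrose, M., 2017. Lectures on the Poisson Process. Cambridge University Press, Cambridge.

Todorov, V., 2015. Jump activity estimation for pure-jump semimartingales via self-normalized statistics. The Annals of Statistics 43, 1831–1864.

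Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Yan, C., Chen, D., Li, J., 2026. Nonparametric inference for spot volatility in pure-jump semimartingales. arXiv:2601.18371.

Zhao, Z., Wu, W.B., 2009. Nonparametric inference of discretely sampled stable Lévy processes. Journal of Econometrics 153, 83–92.
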